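# Unifying Convergence and No-regret Requires Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We present a characterization of the no-regret learning rules whose only state is the current policy. ReDVaLeR has no other state, and it can be tuned for *either* constant regret *or* convergence in self-play. Banerjee and Peng combined no-regret with convergence by giving it a clock. We show that some additional state is unavoidable, even for agents who know the game and agree on an equilibrium. We work in continuous time, with arbitrary, possibly discontinuous, rules of bounded speed. In any fixed game without dominated or payoff-equivalent policies, (a) every memoryless no-regret rule coincides, in the interior of the simplex, with follow-the-regularized-leader for some strictly convex regularizer. Consequently, (b) no profile of such rules makes a completely mixed equilibrium asymptotically stable, and in matching pennies none converges to the equilibrium from any other point. Under natural conditions at the boundary, (c) the equilibria of a generic game that such rules can stabilize are exactly the strict ones. The characterization is a converse to the regret bound for regularized learning.

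## 1 Introduction

A learner in a repeated game is usually asked to meet two requirements. Against arbitrary opponents it should have no regret, and against agents using the same algorithm it should converge to a Nash equilibrium. Many algorithms meet one of these by moving the current policy in a direction computed from the current joint policy. We call such rules *memoryless*. ReDVaLeR [1] is an example that meets either requirement, but for different values of a parameter $\sigma$. Its successor $RV_{\sigma(t)}$ [2] lets $\sigma$ decay with time, and gives up the constant regret bound. This leaves open whether the conflict belongs to ReDVaLeR or to every rule of its kind. Since these agents are told their equilibrium policies, the impossibility theorem for uncoupled dynamics [3] does not apply to them.

The present paper shows that the conflict belongs to every such rule. Our main result, Theorem 5, is that a memoryless no-regret learner must play

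$$\pi_i^t=\arg\max_{p}\Big\{\langle \nabla h(\pi_i^0),p\rangle+\int_0^t V_i(p,\pi_{-i}^s)\,ds-h(p)\Big\}$$

for some strictly convex $h$, for as long as its policy is completely mixed. This is follow-the-regularized-leader (FTRL). We do not assume that the rule is continuous, linear in the payoffs, or even a function of the payoffs. No-regret is required only in the one game being played, and at no particular rate. The regularizer is constructed from the regret guarantee itself.

Knowledge of an equilibrium can therefore influence such a learner in the interior only through its choice of $h$, and no choice of $h$ stabilizes a completely mixed equilibrium. In particular, no memoryless no-regret rules stabilize the equilibrium of the Shapley game. Section 2 fixes notation and section 3 discusses earlier work. Section 4 defines the class of rules, section 5 contains the analysis, and section 6 concludes.

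## 2 Multiagent Learning in Repeated Games

We consider a matrix game with $n$ agents. Agent $i$ has a finite set $A_i$ of at least two actions, a mixed policy $\pi_i\in\Delta(A_i)$, and expected payoff $V_i(\pi_i,\pi_{-i})$.

When one learner is under discussion, we write $x$ for its policy, $y$ for the opponents' joint policy, $\Delta$ for its simplex and $\Delta^\circ$ for the completely mixed policies. The opponents choose from a compact set $Y$, which consists of all their joint policies unless stated otherwise. Let $E$ be the space of vectors in $\mathbb R^{A_i}$ with coordinate sum zero, with the Euclidean norm. Let $u(y)\in E$ be the vector of action payoffs against $y$, minus their mean. Then

$$V_i(p,y)-V_i(x,y)=\langle u(y),p-x\rangle. \tag{1}$$

**Definition 1** *The game is* dominance-free *for agent $i$ if for any two distinct policies $p,p'$ there is $y\in Y$ with $V_i(p,y)>V_i(p',y)$.*

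By separation, this says that every vector in $E$ is a non-negative combination of vectors $u(y)$. Some condition of this kind is needed, since a learner with a dominant action can approach it in any manner and have no regret.

For $S\subseteq A_i$, let $E(S)$ consist of the vectors in $E$ that vanish outside $S$. Let $u^S(y)\in E(S)$ list the payoffs of the actions in $S$, minus their mean.

**Definition 2** *A Nash equilibrium $\pi^*$ with supports $S_i$ is* regular *if every action outside $S_i$ is strictly worse than $\pi_i^*$ against $\pi^*_{-i}$, and the map $\pi\mapsto(u_i^{S_i}(\pi_{-i}))_i$ from $\prod_i\Delta(S_i)$ to $\prod_iE(S_i)$ has invertible derivative at $\pi^*$. A pure regular equilibrium is called* strict.

For almost all payoff matrices, every equilibrium is regular [4]. By the inverse function theorem, a game with a regular completely mixed equilibrium is dominance-free for all agents. Matching pennies and the Shapley game are examples.

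## 3 Related Work

IGA [5], WoLF-IGA [6], ReDVaLeR [1] and gradient ascent with policy prediction [7] are memoryless. Algorithms designed to combine convergence with no-regret use more state: a second policy in GIGA-WoLF [8], a clock in $RV_{\sigma(t)}$ [2], and auxiliary variables in higher-order FTRL [9]. Continuous-time FTRL has bounded regret [10], while examples in [9] show several other memoryless dynamics accumulating regret.

Negative results on convergence have rested on three kinds of hypotheses. Hart and Mas-Colell [3] restrict what the agents know. Milionis et al. [11] and Soleymani et al. [12] allow full knowledge, but need an equilibrium set with nontrivial topology. The third kind restricts the algorithm. Mertikopoulos et al. [13] prove recurrence of FTRL in zero-sum games with an interior equilibrium, and Flokas et al. [14] prove that only strict equilibria are asymptotically stable under FTRL. Muthukumar et al. [15] treat monotone mean-based learners with optimal regret who observe sampled actions. Our impossibility results are closest to [14]. They replace the assumption that the agents use FTRL by the regret guarantee itself. Once Theorem 5 is available, we use the volume argument of [13, 14], which is classical for the replicator dynamics [16].

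Earlier characterizations start from more structure. Cheung and Piliouras [17] assume that the policy is a function of cumulative payoffs, and characterize the lossless rules. Alvarez et al. [18] single out Hessian metrics among smooth Riemannian metrics. Abernethy et al. [19] obtain convex potentials for market makers from axioms that include path independence. Barakat et al. [20] exhibit a smooth non-Hessian geometry in which gradient descent has linear regret. Here path independence, the metric and its integrability are all conclusions.

Three ideas in our proof have precedents. Repeating a loop to force linear regret is used in [20, 21]. Constructing a potential from a cycle inequality and reversibility comes from thermodynamics and dissipative systems [22]. The homotopy in Lemma 3 is modeled on the computation of the index of a stable rest point [23]. The new step is to show that no-regret alone makes the learner exactly steerable and its interior motion reversible.

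## 4 Our Approach: Memoryless Rules

We assume

1. that the learner's only changing state is its policy, so that it has no clock,
2. that it may observe the opponents' current policies, and may know anything about the game, including an agreed equilibrium,
3. that it takes vanishing steps, as in [1, 2, 5, 6], and moves at bounded speed.

Thus $\dot x=f(x,y)$, where $f$ is bounded and $f(x,y)$ lies in the cone $\mathcal T(x)=\{w\in E: w_j\ge0\text{ whenever }x_j=0\}$. We call such an $f$ *tangent*. For example, ReDVaLeR is

$$\dot x_j=x_j\Big[l_jV_i(j,y)-\sum_k l_kx_kV_i(k,y)\Big],\tag{2}$$

with $l_j=1+\sigma$ if $x_j<\pi_i^*(j)$ and $l_j=1-\sigma$ otherwise. The case $\sigma=0$ is the replicator dynamics. Since variable learning rates are typically discontinuous, we use differential inclusions [24, 25].

**Definition 3** *A* memoryless rule *is a bounded correspondence $F$ from $\Delta\times Y$ to $E$, with closed graph and convex values, such that $F(x,y)$ always meets $\mathcal T(x)$. A* play *consists of a measurable path $y(t)$ in $Y$ and an absolutely continuous path $x(t)$ in $\Delta$ with $\dot x\in F(x,y)$ almost everywhere.*

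Every bounded tangent $f$ defines a rule: let $F(x,y)$ be the convex hull of all limits of $f(x_k,y_k)$ with $(x_k,y_k)\to(x,y)$. If $f$ is continuous, then $F=\{f\}$.

A play is *interior* if $x(t)\in\Delta^\circ$ throughout, and *closed* if it ends at its initial policy. For a play $\gamma$ on $[0,T]$ and a policy $p$, put

$$U(\gamma)=\int_0^Tu(y(t))\,dt,\qquad R_p(\gamma)=\int_0^T\langle u(y(t)),p-x(t)\rangle\,dt .$$

By (1), $R_p$ is the regret with respect to $p$. Both quantities add when plays are concatenated.

**Definition 4** *A rule is* no-regret *if every infinite play $\gamma$ starting in $\Delta^\circ$ satisfies $\limsup_{T\to\infty}R_p(\gamma|_{[0,T]})/T\le0$ for all $p\in\Delta$.*

The agents may use different rules. A *self-play trajectory* is a path $\pi(t)$ that is a play for every agent. Such trajectories exist for all time from every profile, by the viability theorem [24].

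**Definition 5** *An equilibrium is* asymptotically stable *if, for each of its neighborhoods, all self-play trajectories starting sufficiently close to it remain in that neighborhood and converge to it.*

## 5 Analysis of Memoryless Rules

In sections 5.1 and 5.2 we fix one learner, for whom the game is dominance-free. Let $M$ bound both $|u|$ and the learner's speed. If a play $\gamma$ of duration $T$ starts or ends at $x$, then

$$R_p(\gamma)=\langle U(\gamma),p-x\rangle+R_x(\gamma),\qquad |R_x(\gamma)|\le M^2T^2.\tag{3}$$

Write each vector of a basis of $E$, and its negative, as a non-negative combination of payoff vectors. This gives $y_1,\dots,y_q\in Y$, a constant $L$, and continuous functions $t_l:E\to[0,\infty)$ with

$$\sum_lt_l(v)u(y_l)=v,\qquad \sum_lt_l(v)\le L|v|.$$

A *$v$-move* is a play in which the opponents use $y_1,\dots,y_q$ in turn, for times $t_1(v),\dots,t_q(v)$. It has $U=v$ and duration between $|v|/M$ and $L|v|$. With $C=M^2L^2$, a $v$-move that starts or ends at $x$ satisfies

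$$R_p\ge\langle v,p-x\rangle-C|v|^2.\tag{4}$$

### 5.1 Steering by the opponents

Throughout this subsection the rule is no-regret. Let $\Omega$ be the set of policies reachable by finite plays from $\Delta^\circ$, including $\Delta^\circ$ itself. A finite prefix changes regret by a constant, so the bound in Definition 4 holds for all plays from $\Omega$.

**Lemma 1 (Closed plays)** *A closed play starting in $\Omega$ has $R_p\le0$ for every $p\in\Delta$.*

**Proof :** The rule is memoryless, so the play can be repeated forever. If $R_p>0$, this gives linear regret. □

The endpoint of a move need not be unique. The next lemma supplies continuous approximations to it.

**Lemma 2 (Approximation)** *There are continuous maps $\phi_m:\Delta\times E\to\Delta$, with $\phi_m(x,0)=x$, that have the following property. Let $(x_k,v_k,x_k')\to(x,v,x')$. Suppose that either each $x_k'$ ends a $v_k$-move from $x_k$, or $x_k'=\phi_{m_k}(x_k,v_k)$ with $m_k\to\infty$. Then $x'$ ends a $v$-move from $x$. In particular, $v$-moves exist from every policy.*

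**Proof :** Fix $m$ and $l$. For each $a\in\Delta$ choose $w_a\in F(a,y_l)\cap\mathcal T(a)$. Also choose a neighborhood of $a$, of radius less than $1/m$, on which the positive coordinates of $a$ stay positive. On that neighborhood $w_a\in\mathcal T(x)$.

A finite subcover and a Lipschitz partition of unity combine these vectors into a Lipschitz tangent field. Its value at $x$ lies in the convex hull of the sets $F(a,y_l)$ with $|a-x|\le1/m$, and its flow preserves $\Delta$. Define $\phi_m(x,v)$ by following these $q$ flows for times $t_1(v),\dots,t_q(v)$.

All the paths concerned have speed at most $M$, so a subsequence converges uniformly. To each of the $q$ phases we apply the convergence theorem [25, §7]. It states that if $G$ is bounded, with closed graph and nonempty convex values, then a uniform limit of solutions of $\dot x\in\operatorname{conv}\bigcup_{|a-x|\le\epsilon_k}G(a)$, with $\epsilon_k\to0$, solves $\dot x\in G(x)$. □

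The opponents can bring the learner near any target, simply by rewarding the direction toward it. We need to reach the target exactly, since only an exactly closed play can be repeated.

**Lemma 3 (Exact steering)** *Let $a\in\Delta^\circ$ and $\epsilon>0$.*

1. *From every policy sufficiently close to $a$, some $v$-move with $|v|\le\epsilon$ ends at $a$.*
2. *From every policy in $\Omega$, some finite play ends at $a$ and has $R_a\ge-\epsilon$.*

**Proof :** Choose $r>0$ such that the closed ball $B$ of radius $r$ about $a$ lies in $\Delta^\circ$. Choose $0<\delta\le\min\{1/(2C),\epsilon/r\}$. A *homing step* from $x$ is a $\theta\delta(a-x)$-move with $\theta\in[0,1]$, and it is *full* if $\theta=1$. By (4), a homing step has

$$R_a\ge\tfrac12\theta\delta|a-x|^2.\tag{5}$$

**Step 1: Homing returns to $B$.** Any infinite sequence $x_0,x_1,\dots$ generated by full steps from $\Omega$ satisfies

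$$\liminf_k|x_k-a|=0.\tag{6}$$

Otherwise all late steps have regret bounded below by a positive constant, and durations between two positive constants. This contradicts no-regret.

Hence for each compact $K\subseteq\Omega$ there is $N(K)\ge1$ such that every sequence of full steps from $K$ has one of $x_1,\dots,x_{N(K)}$ in $B$. If not, a diagonal argument and Lemma 2 give an infinite sequence from $K$ with $|x_k-a|\ge r$ for all $k\ge1$, contrary to (6).

Let $H$ be the set of policies reached from $B$ by zero or more full steps. Each of them is reached in fewer than $N(B)$ steps from the last visit to $B$. By Lemma 2, $H$ is therefore compact. It lies in $\Omega$, and full steps from $H$ end in $H$.

**Step 2: A star-shaped region.** Put

$$P=\bigcup_{c\in H}\operatorname{conv}(B\cup\{c\}).$$

This set is compact and lies in $\Delta^\circ\cup H\subseteq\Omega$. Let $N=N(P)$. Any $N$ full steps from $P$ end in $H$.

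Let $g(w)=\inf\{\lambda>0:a+w/\lambda\in P\}$. This is an infimum of gauges of convex sets that contain the ball of radius $r$ about $0$. It is therefore $(1/r)$-Lipschitz, and it is positive for $w\ne0$ because $P$ is bounded. For a unit vector $e\in E$, put

$$\rho(e)=1/g(-e),\qquad b(e)=a-\rho(e)e.$$

Then $\rho$ is continuous, $\rho\ge r$, and the segment from $a$ to $b(e)$ lies in $P$. We claim that

$$\text{for }0\le s\le\rho(e),\text{ no }\big(\delta\max\{r,s\}\,e\big)\text{-move from }a-se\text{ is closed.}\tag{7}$$

Indeed, let $\kappa=\max\{r,s\}$ and $p=a+re$. By (4), such a move has $R_p\ge\delta\kappa(r+s)-C\delta^2\kappa^2\ge\delta\kappa^2/2>0$. Lemma 1 gives (7).

**Step 3: A homotopy.** By (7) with $s=0$, Lemma 2 and compactness, there is $r'\in(0,r)$ such that no $\delta re$-move with $|e|=1$ starts within $r'$ of $a$ and ends at $a$. Fix $x$ within $r'$ of $a$. On the unit sphere of $E$, consider the map

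$$e\longmapsto\phi_m(x,\delta re)-a.\tag{8}$$

We deform it continuously in four stages.

1. Slide $x$ along the segment to $a$.
2. Use $\phi_m(a-se,\ \delta\max\{r,s\}e)-(a-se)$, where $s=\lambda\rho(e)$ and $\lambda$ goes from $0$ to $1$. The final map is the displacement under one full homing step from $b(e)$, computed with $\phi_m$.
3. Append $N-1$ further homing steps, computed with $\phi_m$, one at a time, each time raising $\theta$ from $0$ to $1$. The map is the current endpoint minus $b(e)$.
4. Slide the last endpoint along the segment to $a$. The map becomes $a-b(e)=\rho(e)e$.

For large $m$, no map in this deformation has a zero. Suppose otherwise, and pass to a subsequence along which the zeros occur in the same stage and step, and all parameters and intermediate policies converge. Lemma 2 then gives a zero with true moves in place of $\phi_m$.

In stage 1 this contradicts the choice of $r'$, and in stage 2 it contradicts (7). In stage 3 it gives a closed play from $b(e)\in\Omega$, which has $R_a\ge\delta r^2/2$ by (5). This contradicts Lemma 1. In stage 4 it gives $b(e)-a=\lambda(c-a)$, where $\lambda\in[0,1]$ and $c\in H$ ends $N$ full steps from $b(e)$. Then $1=g(b(e)-a)=\lambda g(c-a)\le\lambda$. So $c=b(e)$, which was excluded in stage 3.

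Thus for large $m$ the map (8) is homotopic to the identity in $E\setminus\{0\}$. By Brouwer's theorem, every continuous extension of it to the unit ball has a zero. Hence $\phi_m(x,v_m)=a$ for some $|v_m|\le\delta r\le\epsilon$. Lemma 2 now gives part 1.

For part 2, apply part 1 with $\sqrt{\epsilon/C}$ in place of $\epsilon$. By (6), full homing steps reach the resulting neighborhood of $a$, and by (5) they have $R_a\ge0$. The final move has $R_a\ge-\epsilon$ by (4). □

**Lemma 4 (Reversal)** *Let $\gamma$ be a finite interior play from $x$ to $x'$, and let $\epsilon>0$. There is a play $\bar\gamma$ from $x'$ to $x$ with $|R_p(\gamma)+R_p(\bar\gamma)|\le\epsilon$ for all $p\in\Delta$.*

**Proof :** Choose $r>0$ such that the ball of radius $r$ about each policy on $\gamma$ lies in $\Delta$. Cut $\gamma$ into $k$ pieces of equal duration $\tau$. Consider a piece from $a$ to $a'$. By Lemma 3 there is a play from $a'$ back to $a$ with $R_a\ge-M^2\tau^2$. Together they form a closed play $\omega$, and (3) gives

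$$R_a(\omega)\ge-2M^2\tau^2 .$$

Apply Lemma 1 to every $p$ in the ball of radius $r$ about $a$. By the identity in (3),

$$r|U(\omega)|+R_a(\omega)\le0 .$$

Hence $|R_a(\omega)|\le2M^2\tau^2$ and $|U(\omega)|\le2M^2\tau^2/r$. Since $\Delta$ has diameter less than $2$,

$$|R_p(\omega)|\le2M^2\tau^2(1+2/r)\quad\text{for all }p\in\Delta.$$

Let $\bar\gamma$ consist of the $k$ return plays in reverse order. The total error is $O(k\tau^2)=O(1/k)$, which is at most $\epsilon$ for large $k$. □

Note that the return plays may be long and may touch the boundary. Neither affects the estimate.

### 5.2 No-regret property

We can now identify the no-regret rules. For a differentiable $h$ on $\Delta^\circ$, we take gradients in $E$ and write $D_h(p,x)=h(p)-h(x)-\langle\nabla h(x),p-x\rangle$.

**Theorem 5** *Let the game be dominance-free for the learner. A memoryless rule is no-regret if and only if there is a strictly convex, continuously differentiable $h:\Delta^\circ\to\mathbb R$ such that*

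1. *every interior play satisfies*
$$\nabla h(x(T))=\nabla h(x(0))+\int_0^Tu(y(t))\,dt,\tag{9}$$
2. *every finite play from $x\in\Delta^\circ$ has $R_p\le D_h(p,x)$ for all $p\in\Delta^\circ$.*

*In that case $\nabla h$ has open image and a locally Lipschitz inverse, and every interior play from $x$ to $x'$ satisfies*

$$R_p=D_h(p,x)-D_h(p,x')\qquad(p\in\Delta^\circ).\tag{10}$$

*If plays from $\Delta^\circ$ never reach the boundary, condition 2 follows from condition 1.*

Equation (9) is the first-order condition for the FTRL formula in section 1.

**Proof :** Steps 1 to 3 assume no-regret, and step 4 proves the converse.

**Step 1: Regret depends only on the endpoints.** A *chain* is a finite succession of interior plays, each traversed forward or backward, with matching endpoints. Its *value* is the sum of their regrets $R_p$, with a minus sign for each backward play. The value is an affine function of $p$.

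A $v$-move ending at $a$ stays within $ML|v|$ of $a$. By Lemma 3, every policy near $a\in\Delta^\circ$ is therefore joined to $a$ by an interior play. Since $\Delta^\circ$ is connected, any two of its points are joined by a chain.

By Lemma 4 we can replace the backward plays in a chain by true plays, with arbitrarily small change in value. Lemma 1 then shows that a closed chain has value at most $0$. The same holds for the reversed chain, so the value is $0$.

Fix a base point, and let $\ell_x(p)$ be the common value of the chains from it to $x$. For any play $\gamma$ from $x\in\Delta^\circ$ to $x'\in\Delta^\circ$,

$$R_p(\gamma)\le\ell_{x'}(p)-\ell_x(p),\quad\text{with equality if $\gamma$ is interior.}\tag{11}$$

The equality is the definition of $\ell$. For the inequality, close $\gamma$ with a true play approximating a chain from $x'$ to $x$, and apply Lemma 1.

Let $z(x)\in E$ be the gradient of the affine function $\ell_x$. Comparing gradients in (11), we find that interior plays satisfy

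$$U(\gamma)=z(x')-z(x).\tag{12}$$

Part 1 of Lemma 3 now shows that $z$ is continuous.

**Step 2: The regularizer.** Define $h(p)=\ell_p(p)$. For $x,p\in\Delta^\circ$, Lemma 3 gives a play from $x$ to $p$ with $R_p\ge-\epsilon$. By (11), $h(p)\ge\ell_x(p)-\epsilon$ for every $\epsilon>0$. Thus

$$h(p)=\max_{x\in\Delta^\circ}\ell_x(p).$$

So $h$ is convex, and $z(x)$ is a subgradient at $x$. A convex function with a continuous selection of subgradients is continuously differentiable. Hence $z=\nabla h$ and $D_h(p,x)=h(p)-\ell_x(p)$. Equations (9) and (10) follow from (12) and (11).

To obtain condition 2, take any finite play $\gamma$ from $x\in\Delta^\circ$. It ends in $\Omega$, so Lemma 3 extends it to $p$ with additional regret at least $-\epsilon$. Then (11) gives $R_p(\gamma)-\epsilon\le D_h(p,x)$.

**Step 3: Strict convexity.** Let $x\in\Delta^\circ$, and let $ML|v|$ be less than the distance from $x$ to the boundary. A $v$-move from $x$ is then interior, and its endpoint $x'$ satisfies

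$$z(x')=z(x)+v,\qquad|x'-x|\le ML|v|.\tag{13}$$

Suppose that $z(x)=z(\tilde x)$ with $\tilde x\ne x$. Take $v=s(\tilde x-x)$ with $s>0$ small. Monotonicity of $\nabla h$ gives

$$0\le\langle z(x')-z(\tilde x),x'-\tilde x\rangle=s\langle\tilde x-x,x'-\tilde x\rangle.$$

The last inner product tends to $-|\tilde x-x|^2$ as $s\to0$, a contradiction. Therefore $z$ is injective and $h$ is strictly convex. By (13), the image of $z$ is open and its inverse is locally Lipschitz.

**Step 4: The converse.** Assume condition 2, and consider a play from $x\in\Delta^\circ$. For $p\in\Delta$ and $0<\epsilon<1$, put $p_\epsilon=(1-\epsilon)p+\epsilon x$. Up to time $T$,

$$R_p\le D_h(p_\epsilon,x)+2\epsilon MT.$$

Since $\epsilon$ is arbitrary, the rule is no-regret.

The last assertion is the standard computation [10]. The map $\nabla h$ is continuous and injective, so it is a homeomorphism onto an open set. On that set the conjugate $h^*$ has gradient $(\nabla h)^{-1}$. With $\zeta=\nabla h(x)$ we have $D_h(p,x)=h(p)+h^*(\zeta)-\langle\zeta,p\rangle$. By (9), its time derivative along an interior play is $\langle u,x-p\rangle$. This gives (10), and hence condition 2. □

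Thus a memoryless learner either can be made to suffer linear regret, or has bounded regret with respect to every completely mixed policy.

The theorem also gives a simple test: under a no-regret rule, an interior play with $U=0$ must be closed. Rule (2) fails this test for every $\sigma>0$ when payoffs are positive and $\pi^*$ is completely mixed. Against $\pi^*_{-i}$ we have $u=0$, yet the policy moves.

### 5.3 Convergence in Self-play

**Completely mixed equilibria** Call a trajectory *recurrent* if it comes arbitrarily close to its initial profile at arbitrarily late times.

**Theorem 6** *Let the game be dominance-free for all agents, and let each agent use a memoryless no-regret rule.*

1. *From almost every initial profile, any self-play trajectory that stays bounded away from the boundary is recurrent.*
2. *The initial profiles from which some trajectory converges to a completely mixed profile, without touching the boundary, form a null set. In particular, no completely mixed equilibrium is asymptotically stable.*
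3. *In a two-agent zero-sum game, the only trajectory converging to a given completely mixed equilibrium is the constant one.*

**Proof :** Take $h_i$ from Theorem 5. Put $\zeta_i=\nabla h_i(\pi_i)$ and $Q_i=(\nabla h_i)^{-1}$. An interior self-play trajectory solves

$$\dot\zeta_i=u_i\big((Q_j(\zeta_j))_{j\ne i}\big),\qquad i=1,\dots,n,\tag{14}$$

on the open set $Z=\prod_i\nabla h_i(\Delta(A_i)^\circ)$. This field is locally Lipschitz, and its $i$th block does not depend on $\zeta_i$. Its divergence is zero, so its flow preserves volume. (Liouville's theorem extends to this field by mollification.)

For compact $K\subset Z$, let $K^\infty$ be the compact set of points whose forward orbit stays in $K$. The time-one map sends $K^\infty$ injectively into itself and preserves volume. By Poincaré's recurrence theorem, almost every point of $K^\infty$ is recurrent. Now exhaust $Z$ by countably many compact sets. The locally Lipschitz map $(Q_i)_i$ sends null sets to null sets, which proves part 1.

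A trajectory as in part 2 stays bounded away from the boundary. If it is also recurrent, its initial point equals its limit, and so corresponds to a rest point of (14). Such a profile satisfies $u_1(\pi_{-1})=0$. Since $u_1$ is a nonzero polynomial map, these profiles form a null set. This proves part 2.

For part 3, let $\pi^*$ be the equilibrium. The two instantaneous regrets with respect to $\pi_1^*$ and $\pi_2^*$ sum to $V_1(\pi_1^*,\pi_2)-V_1(\pi_1,\pi_2^*)$. This is zero, because each equilibrium policy makes the other agent indifferent. By (10), $\sum_iD_{h_i}(\pi_i^*,\pi_i(t))$ is constant on each interval of interior play.

If $\pi(t)\to\pi^*$, the constant on the final such interval is zero. Strict convexity gives $\pi(t)=\pi^*$ throughout that interval. By continuity the interval cannot begin at a boundary profile, so it is the whole time axis. □

**Corollary 7** *If two memoryless rules converge to the equilibrium of matching pennies from even one other profile, then one of them has linear regret on some play. The same conclusion holds for any memoryless rules that make a regular completely mixed equilibrium asymptotically stable.*

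This covers every memoryless choice of variable learning rates, including choices designed for one particular game.

**Partially mixed equilibria** For arbitrary games we apply Theorem 5 on a face of the simplex. The following lemma will show that a continuous no-regret rule stays on that face. We allow dependence on time for later use, and in that case require no-regret only for plays beginning at time $0$.

**Lemma 8 (Holding)** *Let $f(t,x,y)$ be a bounded, continuous, tangent field that is no-regret. Let $S\subseteq A_i$, $Y'\subseteq Y$ and $c>0$ satisfy two conditions: the non-negative combinations of $u^S(Y')$ fill $E(S)$, and against each $y\in Y'$ every action outside $S$ earns at least $c$ less than every action in $S$. Let $p\in\Delta(S)$, and let $\bar y_1,\dots,\bar y_d\in Y'$ have probability weights $\lambda_l$ with $\sum_l\lambda_lu^S(\bar y_l)=0$.*

1. *If $f$ does not depend on $t$, then $\sum_l\lambda_lf(p,\bar y_l)=0$.*
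2. *If $d=1$ and $f$ is continuous in $x$ uniformly in $t$, then $\frac1T\int_0^Tf(t,p,\bar y_1)\,dt\to0$.*

**Proof :** Let $\beta(x)$ be the mass of $x$ outside $S$. Obtain $\hat x$ from $x$ by moving that mass to one fixed action in $S$. For $y\in Y'$,

$$V_i(p,y)-V_i(x,y)\ge\langle u^S(y),p-\hat x\rangle+c\beta(x).$$

Define $v$-moves for $v\in E(S)$ as before, using $u^S$ and $Y'$. Fix a small $\tau>0$ and start anywhere in $\Delta^\circ$. In a round beginning at $x_k$, the opponents use each $\bar y_l$ for time $\lambda_l\tau$, and then make a $\tau(p-\hat x_k)$-move. The round lasts between $\tau$ and $O(\tau)$. Its regret with respect to $p$ is at least

$$\tau\big(|p-\hat x_k|^2+c\beta(x_k)\big)-O(\tau^2).$$

By no-regret, the upper long-run average of $|p-\hat x_k|^2+c\beta(x_k)$ is $O(\tau)$. Hence the upper time average of $|x(t)-p|$ is $O(\sqrt\tau)$, and so is the fraction of time spent in the moves.

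The average of $\dot x$ tends to zero, because $\Delta$ is bounded. By continuity of $f$ in $x$, the quantity

$$\limsup_{T\to\infty}\Big|\frac1T\int_0^Tf(t,p,y(t))\,dt\Big|$$

therefore tends to zero with $\tau$. For large $T$, the average inside it is within $O(\sqrt\tau)$ of the expression in part 1 or part 2, respectively. Letting $\tau\to0$ proves both parts. □

The replicator dynamics cannot compete with an action of initial probability zero. For plays starting on the boundary we therefore ask only for *no-regret on the support*: the bound of Definition 4 holds from every $x(0)\in\Delta$, for all $p$ supported within the support of $x(0)$.

Say that a rule *preserves faces* if $F(x,y)$ always contains a vector vanishing outside the support of $x$. Every rule of the form (2) does so, whatever its learning rates.

**Theorem 9** *Let $\pi^*$ be a regular equilibrium of any matrix game. Suppose that each agent uses a memoryless rule that is no-regret on the support, and that either is a continuous vector field or preserves faces. If $\pi^*$ is asymptotically stable, then it is strict.*

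**Proof :** Let $S_i$ be the support of $\pi_i^*$. Let $Y_i$ be a small compact neighborhood of $\pi^*_{-i}$ in $\prod_{j\ne i}\Delta(S_j)$. By regularity and the inverse function theorem, $u_i^{S_i}(Y_i)$ contains a neighborhood of $0$ in $E(S_i)$. If $Y_i$ is small enough, the payoff gap required in Lemma 8 also holds.

Suppose that agent $i$ uses a continuous field $f$. Let $p\in\Delta(S_i)$ and $y\in Y_i$. The vector $-u_i^{S_i}(y)$ is a non-negative combination of $u_i^{S_i}(Y_i)$. So $y$ occurs with positive weight in a combination to which Lemma 8 applies, and $\sum_l\lambda_lf(p,\bar y_l)=0$. By tangency, each term has non-negative coordinates outside $S_i$. These coordinates must all vanish, so $f(p,y)\in E(S_i)$.

For either type of rule, it follows that $F_i\cap E(S_i)$ is a memoryless rule on $\Delta(S_i)\times Y_i$. Its plays are plays of $F_i$, so it is no-regret on that face. The restricted game is dominance-free over $Y_i$. Thus Theorem 5 applies to every agent with $|S_i|\ge2$.

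Suppose that $\pi^*$ is not pure, so that such agents exist. The restricted rules have self-play trajectories from every point of the face near $\pi^*$, and these can be continued as long as they remain near $\pi^*$. They are also trajectories of the original rules. Asymptotic stability would make all those starting close enough stay in the relative interior of the face and converge to $\pi^*$. But they obey (14) on the face, so the recurrence argument for Theorem 6 shows that almost all of them are recurrent. This is a contradiction. □

The replicator dynamics satisfies these hypotheses and stabilizes every strict equilibrium [16]. In almost every game, therefore, the equilibria that this class of rules can stabilize are exactly the strict ones.

**Rules with a clock** The restriction to memoryless rules cannot be dropped from Theorem 6. Besides $RV_{\sigma(t)}$, there is an elementary example. Let $\pi^*$ be a completely mixed equilibrium, and choose infinitely many disjoint time windows of length $2$. During a window, agent $i$ moves straight to $\pi_i^*$ at unit speed and stops there. At other times it follows the replicator dynamics.

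Each window costs bounded regret. Each replicator phase starting at $x$ costs at most $\max_j\log(1/x_j)$. With sparse windows, regret therefore grows as slowly as we wish, while self-play reaches $\pi^*$ by the end of the next complete window.

For smooth rules, part of the obstruction survives even with a clock.

**Theorem 10** *Let the game be dominance-free for all agents, with a completely mixed equilibrium $\pi^*$. Let each agent use a bounded, tangent, no-regret field $f_i(t,\pi)$. Assume that $f_i$ and its derivative in $\pi$ are jointly continuous, and continuous in $\pi$ uniformly in $t$. Then there are no constants $K,\alpha>0$ such that all self-play trajectories starting near $\pi^*$ satisfy*

$$|\pi(t)-\pi^*|\le Ke^{-\alpha t}|\pi(0)-\pi^*|.\tag{15}$$

**Proof :** Put $G_T(p)=\frac1T\int_0^Tf_i(t,p,\pi^*_{-i})\,dt$. Since $u_i(\pi^*_{-i})=0$, Lemma 8 with $S=A_i$ gives $G_T(p)\to0$ for every $p$. For $w\in E$, we have, uniformly in $T$,

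$$G_T(\pi_i^*+sw)-G_T(\pi_i^*)=s\,G_T'(\pi_i^*)w+o(s).$$

Letting first $T\to\infty$ and then $s\to0$ gives $G_T'(\pi_i^*)\to0$. Thus every diagonal block of the self-play Jacobian at $\pi^*$ has time average tending to zero, and so does its trace.

If (15) held, $\pi^*$ would be a rest point. By Liouville's formula, the derivative of the time-$T$ flow at $\pi^*$ would have determinant $e^{o(T)}$. But (15) bounds the norm of that derivative by $Ke^{-\alpha T}$, a contradiction. □

## 6 Conclusion

We have shown that in a dominance-free game, a memoryless no-regret learner must follow a regularized leader wherever its policy is completely mixed. The choice between no-regret and convergence in ReDVaLeR is therefore forced on every memoryless algorithm, however much it knows about the game. The clock in $RV_{\sigma(t)}$, or some other additional state, is necessary to obtain both.

The results concern continuous time and require no-regret from every interior initial policy. In general-sum games they rule out stable convergence to a completely mixed equilibrium, but do not rule out trajectories that reach an unstable one by way of the boundary. It remains open whether a clock and a discontinuous rule of bounded speed can combine no-regret with convergence that is uniform in the starting time.
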